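# Optimal learning to rank on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many noisy pairwise preferences are needed to rank the vertices of a weighted graph. The two vertices of each pair are drawn independently from an unknown distribution, and every top set of the true ranking cuts edges of total weight at most $B$. For an undirected graph, let $\kappa$ be the largest number of components obtainable by deleting edges of total weight at most $B$. Under strong stochastic transitivity, the minimax excess ranking error from $m$ preferences is $\Theta(\min\{1,\sqrt{\kappa/m}\})$ on every graph with $\kappa\ge2$. A polynomial-time algorithm with no tuning parameters attains this rate. We also determine the minimax rate on directed graphs, where our polynomial-time guarantee can be weaker. Under weak transitivity, $\widetilde O(\kappa/\varepsilon^3)$ preferences give excess error $\varepsilon$ in polynomial time on undirected graphs. On a family of paths with $\kappa\gtrsim\varepsilon^{-3}$, low-degree polynomial predictors need $\widetilde\Omega(\kappa/\varepsilon^3)$ such preferences, although $O(\kappa/\varepsilon^2)$ suffice for exhaustive search.

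**Keywords** Graphs · Ranking · Pairwise preferences · Minimax rates · Stochastic transitivity

## 1 Introduction

Objects that must be ranked, such as proteins, compounds or products, often come with a graph recording which of them are similar. Preferences among the objects are expensive to collect, and the graph should allow a few of them to determine most of the ranking.

Agarwal (2010) formulated this problem for general pairwise preferences and proposed a hinge loss with Laplacian regularization. Her generalization bound concerns preferences derived from labeled vertices. It compares training and test error, and leaves open how many preferences are needed to approach the best ranking. Saha et al. (2019) took up that question. For noiseless preferences and a kernel smoothness condition, they obtained consistency from $O((n^2\chi(\bar G))^{2/3})$ random pairs, where $n$ is the number of vertices and $\chi(\bar G)$ is the chromatic number of the complement graph. This expression is never below $n^{4/3}$.

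Here we answer the question up to universal constants, graph by graph, for independently sampled vertices and with smoothness measured by cuts. Suppose that the preferences are strongly stochastically transitive. This covers noiseless preferences, the Bradley–Terry and Thurstone models, and any unknown monotone link. With $\kappa\ge2$ as in the abstract, $\Theta(\kappa/\varepsilon^2)$ preferences are then necessary and sufficient for a small excess error $\varepsilon$ on an undirected graph, and they suffice in polynomial time. There is no logarithmic factor and no further dependence on $n$. A single binary classification problem with the same graph and cut budget needs the same order of labeled vertices. Thus a whole ranking costs no more than one cut.

The usual transfer from regression to ranking takes the square root of the squared error (see, e.g., Kotłowski et al. 2011), which here would give only $(\kappa/m)^{1/3}$. Our algorithm instead regresses, rounds the result onto a coarse random grid, and repeats within the resulting ties. Each round pays its squared error divided by the grid width, and these payments have a summable profile across scales.

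We also ask what happens under the two weaker classical forms of transitivity. The polynomial-time rate that we obtain there is $(\kappa/m)^{1/3}$, up to logarithms. We prove a matching lower bound for low-degree polynomial predictors on a family of paths where exhaustive search attains $(\kappa/m)^{1/2}$. This is evidence of a computational barrier, but it is not a lower bound against all efficient algorithms.

Our work differs from the analysis of transitive models without a data graph (Shah et al. 2017; Chatterjee and Mukherjee 2019), where sample sizes grow with $n$. We take from that literature the use of Borda scores and the idea of refining an order in stages (Mao et al. 2018, 2020). Our work also differs from bounds based on the VC dimension of pairwise comparison rules (Clémençon et al. 2008). That dimension can be $n/2$ when $\kappa=4$. The VC dimension of small cuts was studied by Kleinberg (2004). Our treatment of cuts combines greedy splitting (Saran and Vazirani 1995), tree packings as used by Karger (2000), and depth-first linearization (Herbster et al. 2008; Padilla et al. 2018). The low-degree method that we use is due to Schramm and Wein (2022). Low-degree bounds for other ranking problems, without a data graph, appear in Kunisky et al. (2024) and Carpentier and Verzelen (2025).

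Section 2 sets up the problem. Sections 3 and 4 give the algorithms for undirected and directed graphs, and Sect. 5 states their guarantees. Section 6 treats weaker transitivity, and Sect. 7 lists open questions. Proofs are in the appendices.

## 2 Problem formulation

Let $G=(V,E,w)$ be a data graph with $n$ vertices and positive edge weights. An undirected edge is represented by both of its orientations. Write

$$\operatorname{cut}(S)=\sum_{(u,v)\in E:\ u\in S,\ v\notin S}w(u,v).$$

The *top sets* of a ranking function $f:V\to\mathbb R$ are the sets $\{f>t\}$. The *width* of $f$ is the largest cut of a top set.

The learner receives $m\ge2$ independent examples $(u_i,v_i,y_i)$. In each, $u$ and $v$ are drawn independently from an unknown distribution $\mu$ on $V$. The sign of $y\in[-1,1]$ says which vertex is preferred, and $|y|$ is the penalty for mis-ordering the pair. The examples thus form a weighted preference graph in the sense of Agarwal (2010). The *preference model* is the antisymmetric function $\eta:V\times V\to[-1,1]$ with $\mathbf E[y\mid u,v]=\eta(u,v)$.

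With ties broken at random, the ranking error of $f$ is

$$\operatorname{er}(f)=\tfrac12\mathbf E|y|-\tfrac12\mathbf E\big[\eta(u,v)\operatorname{sign}(f(u)-f(v))\big].$$

For $h:V\times V\to\mathbb R$, define the *regret*

$$\operatorname{reg}(h)=\tfrac12\mathbf E\big[\,|\eta(u,v)|-\eta(u,v)h(u,v)\big]. \tag{1}$$

We write $\operatorname{reg}(f)$ when $h(u,v)=\operatorname{sign}(f(u)-f(v))$. This is the excess of $\operatorname{er}(f)$ over the error of the best pairwise rule.

A model $\eta$ is *weakly transitive* with respect to $f^*$ if $f^*(u)\ge f^*(v)$ implies $\eta(u,v)\ge0$. In that case $\operatorname{reg}(f)=\operatorname{er}(f)-\operatorname{er}(f^*)$. It is *moderately transitive* if, in addition,

$$f^*(u)\ge f^*(v)\ge f^*(z)\ \Longrightarrow\ \eta(u,z)\ge\min\{\eta(u,v),\eta(v,z)\}.$$

It is *strongly transitive* if the same holds with the maximum. Equivalently,

$$f^*(u)\ge f^*(v)\ \Longrightarrow\ \eta(u,z)\ge\eta(v,z)\quad\text{for all }z. \tag{2}$$

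We say that such a model has width at most $B$ if $f^*$ does.

*Example 1 (Relevance Labels)* If $f^*$ takes values in $[0,1]$ and $y=f^*(u)-f^*(v)$, then (2) holds. Up to scaling, this gives the losses used by Agarwal (2010) for binary, ordinal and real-valued labels.

*Example 2 (Unknown Link)* If $\eta(u,v)=F(f^*(u)-f^*(v))$ with $F$ odd and nondecreasing, then (2) holds. The link $F$ need not be continuous, and $F=\operatorname{sign}$ gives noiseless preferences.

*Example 3 (Interleaving)* Divide a unit-weight path into two equal halves. Every ranking that increases along each half has width at most 3. These rankings order the $n/2$ pairs of corresponding vertices in all possible ways. Uniform convergence over arbitrary distributions on pairs therefore cannot give a bound independent of $n$.

Let $d(B)$ be the VC dimension of $\{S:\operatorname{cut}(S)\le B\}$. For undirected $G$, let $\kappa(B)$ be the largest number of connected components left by deleting undirected edges of total weight at most $B$. An edgeless graph has $\kappa(B)=n$, and a unit-weight path has $\kappa(B)\le B+1$. If $V$ splits into $c$ clusters, each inducing a subgraph with minimum cut at least $\lambda$, then $\kappa(B)\le c+2B/\lambda$.

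Throughout, $C$ denotes a universal constant whose value may change.

## 3 Ranking on undirected graphs

The basic procedure takes a closed class $\mathcal H\subseteq[-1,1]^V$ and a complexity parameter $d\ge1$. It maintains an ordered partition of $V$ into *blocks*.

**Algorithm** Repeated Regression $(\mathcal H,d)$

Let $J$ be the largest nonnegative integer with $4^J\le m/d$, or $0$ if $m<d$. Put $\rho_j=2^{-j}$, and start with the single block $V$. For $j=0,\dots,J-1$:

1. Take two fresh batches of $m_j=\lfloor m/(4(J-j)^2)\rfloor$ examples each.
2. For each block $A$, let $\hat p_A$ be the fraction of the first batch with $u_i\in A$. Put $R_A=\min\{3\rho_j,2\hat p_A\}$.
3. On the second batch, compute
$$g_A\in\arg\min_{g\in R_A\mathcal H}\ \sum_{i:\,u_i\in A}\big(g(u_i)-y_i\mathbf I_{\{v_i\in A\}}\big)^2. \tag{3}$$
4. Draw $\vartheta$ uniformly from $[0,1)$. Split each block $A$ according to the value of $\lfloor g_A(u)/\rho_{j+1}+\vartheta\rfloor$, placing larger values higher within $A$.

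Output the ranking given by the final ordered partition.

The batches use fewer than $m$ examples in total.

Our graph regularizer is the total variation

$$\operatorname{TV}(g)=\sum_{(u,v)\in E}w(u,v)\big(g(u)-g(v)\big)_+=\int\operatorname{cut}(\{g>t\})\,dt. \tag{4}$$

We use the classes $\mathcal H_B=\{g\in[-1,1]^V:\operatorname{TV}(g)\le2B\}$. For these, (3) is a convex quadratic program with $O(n+|E|)$ variables and constraints.

Suitable budgets can be read from the graph. For an integer $1\le k<n$, start from the single part $V$ and make $k$ successive splits. Each split uses the lightest nontrivial cut of any subgraph induced by a current part. Let $\lambda_k$ be the largest of the $k$ cut weights, and put $B_k=k\lambda_k$. For $k\ge n$, put $B_k=\infty$.

The full algorithm runs Repeated Regression $(\mathcal H_{B_k},k)$ on the first half of the sample, for $k=1,2,4,\dots,2^{\lceil\log_2n\rceil}$. Among the resulting rankings $f_k$, it returns a minimizer $\hat f$ of

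$$\widehat{\operatorname{er}}(f_k)+\sqrt{k/m}, \tag{5}$$

where $\widehat{\operatorname{er}}$ is the empirical error on the second half. It takes polynomial time, and its only inputs are the graph and the sample.

## 4 Ranking on directed graphs

The directed Laplacian used by Agarwal (2010) is built from the stationary flow $w(u,v)=\pi_uP_{uv}$ of a random walk. For these weights, $\operatorname{cut}(S)=\operatorname{cut}(V\setminus S)$. The cut function is therefore that of the symmetrized graph, and Sect. 3 applies unchanged.

General directed weights express something different: an edge $(u,v)$ is evidence that $v$ is at least as good as $u$. Formula (4) remains valid. Given $B$, we run Repeated Regression $(\mathcal H_B,k)$ for the same values of $k$ and select by (5). This again takes polynomial time. Its guarantee involves

$$\bar d(B)=\max_{i=1,2,\dots}\frac{d(iB)}{i}.$$

For example, $B=0$ says that the ranking respects reachability in $G$. In that case $\bar d(0)=d(0)$ is the size of the largest antichain.

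## 5 Generalization properties

We first give a reduction from ranking to regression that does not involve a graph. Let $N(\epsilon,\mathcal H,Q)$ be the covering number of $\mathcal H$ in $L_2(Q)$. Say that $\mathcal H$ has *complexity at most $d$* if

$$\log N(\epsilon,\mathcal H,Q)\le C_0\,d\,\epsilon^{-6/5}$$

for all distributions $Q$ on $V$ and all $0<\epsilon\le1$. Here $C_0$ is a universal constant, chosen large enough for Lemma 1 below.

**Theorem 1** (Reduction from Ranking to Regression) *Let $\eta^\circ$ be strongly transitive with respect to $f^*$. Suppose that $\mathcal H$ has complexity at most $d$ and contains $\varphi\circ f^*$ for every nondecreasing $\varphi:\mathbb R\to[-1,1]$. Let the examples follow any model $\eta$, and put $\xi=\mathbf E|\eta(u,v)-\eta^\circ(u,v)|$. Then the output $f$ of Repeated Regression $(\mathcal H,d)$ satisfies*

$$\mathbf E\operatorname{reg}(f)\le C\Big(\sqrt{d/m}+\xi\log(8/\xi)\Big).$$

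The last term is zero when $\eta=\eta^\circ$. The proof is in Appendix A. The next two lemmas, proved in Appendix B, connect the theorem to graphs.

**Lemma 1** *The class $\mathcal H_B$ has complexity at most $\bar d(B)$. If $\mathcal C$ is a family of sets of VC dimension at most $d$, then the functions $V\to[-1,1]$ with all top sets in $\mathcal C$ form a class of complexity at most $d$.*

Given an ordering of $V$, a *boundary* of $S$ is a consecutive pair of vertices with exactly one member in $S$.

**Lemma 2** *Let $G$ be undirected and $k\ge\kappa(B)$. Then $B_k>B$, and one can sample in polynomial time an ordering of $V$ in which each set $S$ has at most $k-1+4k\operatorname{cut}(S)/B_k$ boundaries in expectation. Moreover, $\bar d(B_k)\le10k$ and $\kappa(B)\le d(B)\le10\kappa(B)$.*

Our main result follows.

**Theorem 2** (Optimal Ranking on Undirected Graphs) *Let $G$ be any weighted undirected graph and let $B\ge0$. For every $\mu$ and every strongly transitive model of width at most $B$, the polynomial-time algorithm of Sect. 3 satisfies*

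$$\mathbf E\operatorname{reg}(\hat f)\le C\sqrt{\kappa(B)/m}.$$

*If $\eta$ is only at distance $\xi$ from such a model, as in Theorem 1, the bound increases by at most $C\xi\log(8/\xi)$.*

*Conversely, suppose $\kappa(B)\ge2$. For every learning algorithm, there are a distribution $\mu$ and a strongly transitive model of width at most $B$ on which its expected regret is at least $\frac1{128}\min\{1,\sqrt{\kappa(B)/m}\}$.*

**Theorem 3** (Ranking on Directed Graphs) *Let $G$ be any weighted directed graph with $d(B)\ge2$. Over all $\mu$ and all strongly transitive models of width at most $B$, the minimax expected regret is $\Theta(\min\{1,\sqrt{d(B)/m}\})$. Given $B$, the polynomial-time algorithm of Sect. 4 has expected regret at most $C\sqrt{\bar d(B)/m}$ on these models.*

Both theorems are proved in Appendix C. The rate $\sqrt{d(B)/m}$ is also the minimax rate for binary classification by sets of cut at most $B$ (Devroye et al. 1996). This justifies the comparison made in the introduction.

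The robustness term also gives a guarantee with no transitivity assumption.

**Corollary 1** (Arbitrary Binary Preferences) *Let $G$ be undirected and $y\in\{-1,1\}$. If some ranking of width at most $B$ has error $\alpha$, then*

$$\mathbf E\operatorname{er}(\hat f)\le C\Big(\alpha\log(4/\alpha)+\sqrt{\kappa(B)/m}\Big).$$

Indeed, call that ranking $f^*$ and take $\eta^\circ(u,v)=\operatorname{sign}(f^*(u)-f^*(v))$. Then $\xi\le2\alpha$ and $\operatorname{er}(\hat f)\le\operatorname{reg}(\hat f)+\alpha$.

## 6 Weaker forms of transitivity

Without (2), Borda scores need not respect the true order. A different algorithm still achieves vanishing regret.

**Theorem 4** (Ranking under Weak Transitivity) *There is a polynomial-time algorithm with the following guarantee. For every undirected graph, every $\mu$, and every weakly transitive model of width at most $B$, it outputs a ranking with expected regret at most $C(\kappa(B)/m)^{1/3}\log^3m$.*

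The proof is in Appendix D. We next give evidence that the exponent $1/3$ cannot be improved efficiently.

A *predictor of degree $D$* is a real-valued prediction $h(u,v)$ that is a polynomial of degree at most $D$ in $y_1,\dots,y_m$. Its coefficients may depend arbitrarily on the graph, the sampled pairs, and the test pair $(u,v)$. We require only $\mathbf Eh^2\le1$, which relaxes the condition $|h|\le1$. Its regret is given by (1).

**Theorem 5** (Low-Degree Barrier) *Let $L\ge2$ be a power of two, let $k\ge L^3$ be an integer, and put $\varepsilon=(L-1)/(2L^2)$. Let $G$ be the unit-weight path on $kL$ vertices, with $\mu$ uniform. There is a prior on weakly transitive models of width at most $B=2k\log_2L$, with binary outcomes, such that the following hold. All expectations include the prior.*

(a) *Exhaustive search returns a ranking with expected regret at most $C\sqrt{k/m}$.*

(b) *If $m\le kL^3/(768(D+1)^5)$, every predictor of degree $D$ has expected regret at least $\varepsilon-C/L^2$.*

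*For $m\le kL^3$, the same statements hold for moderately transitive models on a longer path, with $\varepsilon/4$ in place of $\varepsilon$.*

The proof is in Appendix E. Here $k\le\kappa(B)\le2k\log_2L+1$, and $\varepsilon$ is the regret of random guessing. For large $L$, exhaustive search halves this regret with $O(\kappa/\varepsilon^2)$ examples. Predictors of polylogarithmic degree need $\widetilde\Omega(\kappa/\varepsilon^3)$ examples to do so.

## 7 Conclusion

For independently sampled vertices and strongly transitive preferences, we have found the minimax rate for learning rankings of bounded width on every graph with $d(B)\ge2$. On undirected graphs, repeated regression attains it in polynomial time. Under moderate or weak transitivity, a polynomial gap opens between exhaustive search and low-degree predictors, already on paths.

Three questions remain. First, can $\bar d(B)$ be replaced by $d(B)$ in polynomial time on directed graphs? Second, can the barrier of Theorem 5 be derived from a standard hardness assumption? Third, what are the optimal rates for losses that emphasize the top of the list, a direction raised by Agarwal (2010)?

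## Appendix A: Proof of Theorem 1

### A.1 Local Borda scores

Give each ordered pair the weight $\omega(u,v)=\mu(u)\mu(v)\eta^\circ(u,v)_+$. By (1),

$$\operatorname{reg}(f)\le2\,\omega\{(u,v):f(u)\le f(v)\}+\xi. \tag{6}$$

For $A\subseteq V$, define the *local Borda score*

$$b_A(u)=\sum_{v\in A}\mu(v)\eta^\circ(u,v),\qquad u\in V.$$

It has three properties.

**(P1)** The score $b_A$ is a nondecreasing function of $f^*$, with $|b_A|\le\mu(A)$ and $\sum_{u\in A}\mu(u)b_A(u)=0$. This follows from (2) and antisymmetry.

**(P2)** If $A'\subseteq A$, then $b_{A'}=\varphi\circ b_A$ for a 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$. Indeed, by (2), all terms of $b_A(u)-b_A(v)$ have the same sign. Hence $|b_{A'}(u)-b_{A'}(v)|\le|b_A(u)-b_A(v)|$.

**(P3)** For $u\in A$ and $s\ge0$,

$$\sum_{v\in A:\ |b_A(v)-b_A(u)|\le s}\mu(v)|\eta^\circ(u,v)|\le2s.$$

To prove (P3), let $T$ consist of the vertices $v$ in this sum with $f^*(v)\ge f^*(u)$, and let $z$ maximize $f^*$ on $T$. For $v\in T$, we have $\eta^\circ(z,v)\ge0\ge\eta^\circ(u,v)$. Together with (2), this gives

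$$s\ge b_A(z)-b_A(u)\ge\sum_{v\in T}\mu(v)\big(\eta^\circ(z,v)-\eta^\circ(u,v)\big)\ge\sum_{v\in T}\mu(v)|\eta^\circ(u,v)|.$$

The vertices below $u$ are handled symmetrically.

**Lemma 3** *For every $\theta\in\mathbb R$ and $g:A\to\mathbb R$,*

$$\omega(A\times A)\le4\sum_{x\in A}\mu(x)|b_A(x)-\theta|, \tag{7}$$

$$\omega\{(u,v)\in A^2:g(u)<\theta\le g(v)\}\le4\sum_{x\in A}\mu(x)|b_A(x)-\theta|\,\mathbf I_{\{\theta\text{ lies between }g(x)\text{ and }b_A(x)\}}. \tag{8}$$

*Proof* A pair $(u,v)$ of positive weight has $b_A(u)\ge b_A(v)$. Charge it to $x=u$ if $b_A(u)+b_A(v)\ge2\theta$, and to $x=v$ otherwise. The score of the other endpoint is then within $2|b_A(x)-\theta|$ of $b_A(x)$. By (P3), the total charge to $x$ is at most $4\mu(x)|b_A(x)-\theta|$. This proves (7).

For a pair counted in (8), a charge to $u$ implies $g(u)<\theta\le b_A(u)$. A charge to $v$ implies $b_A(v)<\theta\le g(v)$. This proves (8). □

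### A.2 One regression

Put $\delta=\sqrt{d/m}$. For a round $j<J$, write $l=J-j$. Since $m\ge4^J\ge4J^2$, we have

$$m_j\ge\frac{m}{8l^2},\qquad \rho_j\ge2^l\delta,\qquad m_j\rho_j^2\ge\frac12. \tag{9}$$

Fix a block $A$ of round $j$ and condition on the earlier rounds. Abbreviate $\rho=\rho_j$, $M=m_j$, $p=\mu(A)$ and $b=b_A$. Let $\bar b$ be $b$ clipped to $[-3\rho,3\rho]$, and write $\|g\|^2=\sum_{u\in A}\mu(u)g(u)^2$. Whenever $|g|\le3\rho$,

$$X(g):=\|g-b\|^2-\|\bar b-b\|^2\ge\|g-\bar b\|^2. \tag{10}$$

Put $X_A=X(g_A)$ and $\xi_A=\sum_{u,v\in A}\mu(u)\mu(v)|\eta(u,v)-\eta^\circ(u,v)|$.

**Lemma 4** $\ \mathbf EX_A\le C\big(p\,\rho^{3/4}(d/M)^{5/8}+\rho\,\xi_A\big)$.

We use the following standard maximal inequalities. Let a class $\mathcal F$ have envelope $F=\beta\mathbf I_{\mathcal E}$, where $P(\mathcal E)=\pi>0$. Suppose that, for every $Q$, its $L_2(Q)$ entropy at radius $\epsilon\|F\|_{L_2(Q)}$ is at most $Cd\epsilon^{-6/5}$. Let $P_M$ be the empirical measure of $M$ independent draws, and put $Z=\sup_{f\in\mathcal F}|(P-P_M)f|$. Then

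$$\mathbf EZ\le C\beta\sqrt{\pi d/M}. \tag{11}$$

If also $Pf^2\le r^2\beta^2\pi/4$ for all $f\in\mathcal F$, where $0<r\le1$, then

$$(\mathbf EZ^2)^{1/2}\le C\beta\Big(r^{2/5}\sqrt{\pi d/M}+r^{-6/5}d/M\Big). \tag{12}$$

Inequality (11) follows from van der Vaart and Wellner (1996, Theorem 2.14.1). The first-moment version of (12) follows from van der Vaart and Wellner (2011, Theorem 2.1), since the entropy integral up to $r$ is $O(\sqrt d\,r^{2/5})$. The Hoffmann-Jørgensen inequality, $(\mathbf EZ^2)^{1/2}\le C(\mathbf EZ+\beta/M)$, then gives (12).

*Proof of Lemma 4* Assume $p>0$. By Chebyshev's inequality, the event $2\hat p_A<p$ has probability at most $4/(pM)$. On this event $|g_A|,|b|\le p$, so $X_A\le4p^3$. Its contribution is at most $16p/M$, which is within the claimed bound by (9).

Now condition on a first batch with $2\hat p_A\ge p$, and put $R=R_A$. Then $|\bar b|\le R$, so $\bar b\in R\mathcal H$ by (P1). For $g\in R\mathcal H$, the difference between the losses of $g$ and $\bar b$ in (3) is

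$$\ell_g=\mathbf I_{\{u\in A\}}\big(g(u)^2-\bar b(u)^2\big)-2y\,\mathbf I_{\{u,v\in A\}}\big(g(u)-\bar b(u)\big).$$

We have $P\ell_g\ge X(g)-4R\xi_A$ and $P_M\ell_{g_A}\le0$. Therefore

$$X_A\le(P-P_M)\ell_{g_A}+4R\xi_A. \tag{13}$$

Put $r(g)=\|g-\bar b\|/(2R\sqrt p)\le1$. The two terms of $\ell_g$ have envelopes $8R^2\mathbf I_{\{u\in A\}}$ and $8R\,\mathbf I_{\{u,v\in A\}}$, supported on events of probabilities $p$ and $p^2$. Both terms are Lipschitz in $g(u)$, so they inherit the entropy condition from $\mathcal H$. Both satisfy the variance condition of (12) on $\{r(g)\le r\}$.

Let $q=\max\{p,R\}$, and define $r_0$ by

$$r_0^{16/5}=\frac{dq}{MR^2p}.$$

Since $R\le3$, we have $R^2\sqrt p+Rp\le CR\sqrt{pq}$ and $R^2+R\le Cq$. Thus (12) gives, for $r_0\le r\le1$,

$$\Big(\mathbf E\sup_{r(g)\le r}|(P-P_M)\ell_g|^2\Big)^{1/2}\le CR^2p\,r_0^{8/5}r^{2/5}. \tag{14}$$

Suppose first that $r_0<1$, and set

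$$U=\sup_g\frac{|(P-P_M)\ell_g|}{\max\{r(g),r_0\}}.$$

Summing (14) over dyadic ranges of $r(g)$ gives $(\mathbf EU^2)^{1/2}\le CR^2p\,r_0$. By (10), $4R^2p\,r(g_A)^2\le X_A$. Hence (13) yields

$$X_A\le Ur_0+U\,r(g_A)+4R\xi_A\le Ur_0+\frac{U^2}{8R^2p}+\frac{X_A}{2}+4R\xi_A.$$

It follows that $\mathbf EX_A\le C(R^2p\,r_0^2+R\xi_A)$. If $r_0\ge1$, the same bound follows directly from (11) and (13), because $r_0^{8/5}\le r_0^2$.

Finally,

$$R^2p\,r_0^2=pR^{3/4}(d/M)^{5/8}(q/p)^{5/8}.$$

Here $R\le3\rho$, and $(q/p)^{5/8}\le1+2\hat p_A/p$, which has mean 3. Averaging over the first batch completes the proof. □

### A.3 Summing over the rounds

*Pairs put in the wrong order.* If step 4 places $v$ above $u$, some grid point $\theta\in[-3\rho,3\rho]$ satisfies $g_A(u)<\theta\le g_A(v)$. The grid has spacing $\rho/2$ and a uniform offset. The expected weight of such pairs is therefore at most $2/\rho$ times the integral of (8) over $[-3\rho,3\rho]$.

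For each $x$, the integral of $|b(x)-\theta|$ between $g_A(x)$ and $\bar b(x)$ equals

$$\tfrac12\big[(g_A(x)-b(x))^2-(\bar b(x)-b(x))^2\big].$$

Thus, given $g_A$, splitting $A$ mis-orders pairs of expected weight at most

$$4X_A/\rho. \tag{15}$$

*Spread within a block.* For a block $A$ of round $j$, define

$$\Psi(A)=\min_{c\in\mathbb R}\sum_{u\in A}\mu(u)\big(|b_A(u)-c|-\rho_j\big)_+.$$

The final blocks count as blocks of round $J$. The initial block has $\Psi(V)=0$. Call $A$ *good* if $\Psi(A)\le\rho_j\mu(A)$, and *bad* otherwise.

Let $A$ be good with $p>0$, and let $c$ attain the minimum. Since $b$ has mean zero on $A$,

$$p|c|\le\sum_{u\in A}\mu(u)|b(u)-c|\le2\rho p.$$

Hence $[c-\rho,c+\rho]\subseteq[-3\rho,3\rho]$, and so $\sum_{u\in A}\mu(u)|b(u)-\bar b(u)|\le\Psi(A)$.

On a child $A'$ of $A$, the function $g_A$ is within $\rho/4$ of some constant $c'$. Take $\varphi$ from (P2), and use the center $\varphi(c')$ in the definition of $\Psi(A')$. This gives

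$$\Psi(A')\le\sum_{u\in A'}\mu(u)\big(|b(u)-c'|-\tfrac\rho2\big)_+\le\sum_{u\in A'}\mu(u)\Big[|b(u)-\bar b(u)|+\big(|\bar b(u)-g_A(u)|-\tfrac\rho4\big)_+\Big].$$

Using $(x-\rho/4)_+\le x^2/\rho$ and (10), we obtain

$$\sum_{A'\text{ child of }A}\Psi(A')\le\Psi(A)+X_A/\rho. \tag{16}$$

This also holds trivially when $p=0$.

*Conclusion.* Let $J'=\min\{J,\lceil\log_2(2/\xi)\rceil\}$, with $J'=J$ if $\xi=0$. Put

$$W=\sum_{j<J'}\ \sum_{A\text{ of round }j}X_A/\rho_j.$$

For the analysis, stop each branch at its first bad block or at round $J'$, whichever comes first. The stopping blocks partition $V$. By (16), their values of $\Psi$ sum to at most $W$.

By (7), a stopping block of round $j$ has $\omega(A\times A)\le4\rho_j\mu(A)+4\Psi(A)$. For a bad block this is at most $8\Psi(A)$. Pairs inside stopping blocks thus have total weight at most $4\rho_{J'}+8W$.

Every other pair counted in (6) was mis-ordered in a round before $J'$. By (15), these pairs have expected weight at most $4\mathbf EW$. Hence

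$$\mathbf E\operatorname{reg}(f)\le8\rho_{J'}+24\,\mathbf EW+\xi.$$

In each round, $\sum_A\mu(A)=1$ and $\sum_A\xi_A\le\xi$. Lemma 4 and (9) therefore give

$$\mathbf EW\le C\sum_{j<J'}\Big(\rho_j^{-1/4}(d/m_j)^{5/8}+\xi\Big)\le C\delta\sum_{l\ge1}2^{-l/4}l^{5/4}+CJ'\xi.$$

The series converges, $J'\le C\log(8/\xi)$, and $\rho_{J'}\le2\delta+\xi$. This proves Theorem 1. □

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1* Let $g\in\mathcal H_B$ and $T=\lceil4/\epsilon\rceil$. Divide $[-1,1]$ into $T$ equal intervals. In the $s$th interval, choose a threshold whose top set $S_s$ has cut at most the average over that interval. By (4), $\sum_s\operatorname{cut}(S_s)\le TB$. There are therefore positive integers $i_s$ with $\operatorname{cut}(S_s)\le i_sB$ and $\sum_si_s\le2T$. The number of such integer sequences is at most $4^T$.

The function $g$ is uniformly within $\epsilon/2$ of $-1+\frac2T\sum_s\mathbf I_{S_s}$. A family of VC dimension $v\ge1$ has an $(\epsilon/4)$-net in $L_2(Q)$ of log-size at most $Cv\log(2/\epsilon)$ (Haussler 1995). Replace each $S_s$ by an element of such a net for the sets of cut at most $i_sB$. This changes the function by at most $\epsilon/2$ in $L_2(Q)$.

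Since $d(i_sB)\le i_s\bar d(B)$ and $\bar d(B)\ge1$, the entropy is at most

$$C\bar d(B)\,\epsilon^{-1}\log(2/\epsilon)\le C_0\bar d(B)\,\epsilon^{-6/5}.$$

The second assertion has the same proof, with every $S_s$ in $\mathcal C$. □

*Proof of Lemma 2* If $k\ge n$, any ordering works. Suppose $k<n$. The $k$ splits delete weight at most $B_k$ and leave at least $k+1>\kappa(B)$ components. Hence $B_k>B$.

Just before the heaviest split there are at most $k$ parts. Each is a singleton or induces a subgraph with minimum cut at least $\lambda_k$. By the Nash-Williams–Tutte theorem, such a subgraph has a fractional packing of spanning trees of value at least $\lambda_k/2$ (see Karger 2000). A packing can be found in polynomial time by linear programming. It gives a random spanning tree containing each edge $e$ with probability at most $2w(e)/\lambda_k$.

List each tree in depth-first order and concatenate the lists. A depth-first tour traverses each tree edge twice. The expected number of boundaries of $S$ is thus at most $k-1+4\operatorname{cut}(S)/\lambda_k$.

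Suppose that sets of cut at most $iB_k$ shatter a set $T$. Pick a uniformly random subset of $T$, and extend it to a set of cut at most $iB_k$. In any fixed ordering, this extension has at least $(|T|-1)/2$ boundaries on average. Hence $(|T|-1)/2\le k-1+4ik$, and so $|T|\le10ik$. This proves $\bar d(B_k)\le10k$.

Taking $k=\kappa(B)$ gives $d(B)\le10\kappa(B)$. Conversely, unions of the components in the definition of $\kappa(B)$ have cut at most $B$. They shatter a set containing one vertex from each component. □

## Appendix C: Proofs of Theorems 2 and 3

*Selection.* Let

$$Y=\max_k\Big(|\widehat{\operatorname{er}}(f_k)-\operatorname{er}(f_k)|-\sqrt{k/m}\Big)_+.$$

Hoeffding's inequality gives

$$\mathbf EY\le\sum_k\int_{\sqrt{k/m}}^\infty2e^{-mt^2}\,dt\le C/\sqrt m.$$

The choice (5) ensures $\operatorname{er}(\hat f)\le\operatorname{er}(f_k)+2\sqrt{k/m}+2Y$ for every candidate $k$. Thus

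$$\mathbf E\operatorname{reg}(\hat f)\le\mathbf E\operatorname{reg}(f_k)+C\sqrt{k/m}. \tag{17}$$

*Upper bounds.* If $f^*$ has width at most $B$, then (4) shows that $\varphi\circ f^*\in\mathcal H_B$ for every nondecreasing $\varphi:\mathbb R\to[-1,1]$.

For Theorem 2, take the candidate with $\kappa(B)\le k<2\kappa(B)$. By Lemmas 1 and 2, the class $\mathcal H_{B_k}$ contains $\mathcal H_B$ and has complexity at most $10k$. The factor 10 affects only the constants in (11) and (12), so Theorem 1 applies with $d=k$. Now use (17).

For the algorithm in Theorem 3, take $\bar d(B)\le k<2\bar d(B)$ instead. For the minimax upper bound, apply Theorem 1 to the class of all functions $V\to[-1,1]$ of width at most $B$. This class is a finite union of polytopes, and it has complexity at most $d(B)$ by Lemma 1.

*Lower bounds.* We use Assouad's method. Let $\mu$ be uniform on a shattered set $T$ of size $d=d(B)\ge2$. Draw $x$ uniformly from $\{0,1\}^T$, and let $f^*$ be the indicator of a set of cut at most $B$ with trace $x$. Use outcomes $y\in\{-1,1\}$ with

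$$\eta(u,v)=a\big(f^*(u)-f^*(v)\big),\qquad a=\tfrac18\min\{1,\sqrt{d/m}\}.$$

This model is strongly transitive and has width at most $B$.

Fix distinct $u,v\in T$. Condition on the other bits and on $x_u\ne x_v$, which leaves two equally likely models. An example involves $u$ or $v$ with probability at most $4/d$. When it does, the Kullback–Leibler divergence between its two outcome laws is at most $16a^2/3$. The divergence between the two sample laws is thus at most $64ma^2/(3d)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Any prediction $h(u,v)\in[-1,1]$ therefore has conditional mean of $|\eta|-\eta h$ at least $a/2$. A test pair has $u\ne v$ and $x_u\ne x_v$ with probability at least $1/4$. The expected regret is thus at least $a/16$. For undirected graphs, use $d(B)\ge\kappa(B)$. □

## Appendix D: Proof of Theorem 4

By the selection argument (17), we may assume that an integer $k$ with $\kappa(B)\le k<2\kappa(B)$ is given. We may also assume $k\le m/64$, since otherwise the claim is trivial.

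*Cells.* Draw the ordering of Lemma 2. Put $N=\lceil k^{2/3}m^{1/3}\rceil\le m/2$, and mark the vertices $u_1,\dots,u_N$. Each marked vertex forms a cell, as does each maximal run of unmarked vertices. There are at most $K=2N+1$ cells. From any fixed position, the unmarked run in a given direction has expected mass at most $\int_0^1(1-x)^N\,dx=1/(N+1)$.

For the analysis, draw a representative of each cell from $\mu$ conditioned on that cell. Let $f_0$ order the cells by the values of $f^*$ at their representatives. Ties between cells, and cells of mass zero, are handled arbitrarily.

Put $s(u,v)=\operatorname{sign}(f^*(u)-f^*(v))$, and write $u',v'$ for the representatives of the cells of $u,v$. A pair of distinct vertices can contribute to $\operatorname{reg}(f_0)$ in two ways.

- The vertices share a cell. This has probability at most $2/(N+1)$.
- They lie in different cells, and $s(u,v)\ne s(u',v')$. For different cells, the representatives are independent. Replace $u$ by $u'$ and then $v$ by $v'$. This bounds the probability by twice the probability that $s(\cdot,v)$ is nonconstant on the cell of $u$.

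The function $s(\cdot,v)$ changes only at the boundaries of two top sets. By Lemma 2, there are at most $10k$ of these in expectation. Each accounts for expected cell mass at most $2/(N+1)$. Therefore $\mathbf E\operatorname{reg}(f_0)\le Ck/N$.

*Relaxation.* We use a matrix relaxation in the spirit of Hazan et al. (2012). The *max-norm* of a matrix $h$ is the least value of $\max_a\|x_a\|_2\max_b\|z_b\|_2$ over factorizations $h_{ab}=\langle x_a,z_b\rangle$. Let $\mathcal K$ consist of the antisymmetric matrices $h$, indexed by cells, such that:

- all entries lie in $[-1,1]$;
- the max-norm is at most $2\lceil\log_2K\rceil$;
- the lengths $\ell_{ab}=(1-h_{ab})/2$ satisfy the triangle inequality on distinct triples.

The sign matrix of every total order belongs to $\mathcal K$. To check its max-norm, group pairs by the first binary digit at which their positions differ. Each digit contributes a difference of two matrices of max-norm at most 1.

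Using the remaining examples, find $\hat h\in\mathcal K$ maximizing the empirical mean of $y\,h(u,v)$ to within $1/m$. This is a semidefinite program. On any $M$ entries, the unit max-norm ball of $K\times K$ matrices has Rademacher complexity $O(\sqrt{K/M})$ (Srebro and Shraibman 2005). Hence

$$\mathbf E\operatorname{reg}(\hat h)\le C\Big(k/N+\sqrt{N/m}\,\log m\Big).$$

*Rounding.* Every directed cycle of cells has length at least 1, by the triangle inequality and $\ell_{ab}+\ell_{ba}=1$. Thus $\ell$ is a fractional feedback arc set. For any nonnegative arc costs, a feedback arc set within a factor $O(\log^2K)$ of the fractional optimum can be found in polynomial time (Even et al. 1998).

The decomposition theorem of Carr and Vempala (2002) turns such a guarantee into an efficiently computable distribution on integral solutions. Its marginals are at most the approximation factor times the given fractional solution. Sample a feedback arc set from this distribution and sort the remaining arcs topologically. This places $b$ above $a$ with probability at most $C\ell_{ab}\log^2K$.

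Rank the vertices by this order of the cells. For antisymmetric $h$,

$$\operatorname{reg}(h)=\sum_{u,v}\mu(u)\mu(v)\eta(u,v)_+\big(1-h(u,v)\big).$$

Rounding multiplies each term by at most $C\log^2K$ in expectation, and it leaves the terms within a cell unchanged. Substituting the value of $N$ proves the theorem. □

## Appendix E: Proof of Theorem 5

### E.1 The prior and exhaustive search

Divide the path into $k$ segments, and write its vertices as $(a,s)\in[k]\times[L]$. Let $\mathcal A$ be the group of permutations of $[L]$ that map dyadic intervals onto dyadic intervals. This is the automorphism group of a complete binary tree, and it has order $2^{L-1}$.

Draw $g_1,\dots,g_k$ independently and uniformly from $\mathcal A$. Define

$$f^*(a,s)=g_a(s),\qquad \psi(x,x')=\mathbf I_{\{x=x'+1\}}-\mathbf I_{\{x'=x+1\}},$$

$$\psi_g(u,v)=\psi\big(f^*(u),f^*(v)\big),\qquad \eta=\tfrac12\psi_g.$$

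This model is weakly transitive, and $\frac12\mathbf E|\eta|=\varepsilon$. A top set meets each segment in at most $\log_2L$ dyadic intervals. The width is therefore at most $2k\log_2L$.

For (a), choose $\hat g\in\mathcal A^k$ maximizing $\sum_iy_i\psi_{\hat g}(u_i,v_i)$, and output the corresponding ranking. This ranking is correct wherever $\psi_{\hat g}=\operatorname{sign}\eta\ne0$. Its regret is thus at most $\mathbf E[\eta(\psi_g-\psi_{\hat g})]$.

There are at most $2^{kL}$ candidates, and each summand has variance at most $2/L$. Bernstein's inequality and a union bound give expected regret at most $C(\sqrt{k/m}+kL/m)$. This proves (a) for $m\ge kL^2$. For smaller $m$, every ranking has regret at most $1/L\le\sqrt{k/m}$.

### E.2 Reduction to cumulants

This step is the argument of Schramm and Wein (2022). Condition on the sampled pairs and the test pair. Let $\eta_1,\dots,\eta_m$ and $\eta_0$ be the values of $\eta$ on them. Write $h=\sum_{|\alpha|\le D}c_\alpha y^\alpha$, where $\alpha\subseteq[m]$, and put

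$$c'_\beta=\sum_{\alpha\supseteq\beta}c_\alpha\,\mathbf E\eta^{\alpha\setminus\beta}.$$

Let $K_\beta$ be the joint cumulant of $\eta_0$ and $(\eta_i)_{i\in\beta}$. The moment–cumulant identity gives $\mathbf E[\eta_0h]=\sum_\beta K_\beta c'_\beta$.

Generate $y_i$ as follows. With probability $1/2$ it equals an independent fair sign $\zeta_i$, and otherwise it is a sign with mean $2\eta_i$. Then

$$\mathbf E[h\mid\zeta]=\sum_\beta2^{-|\beta|}c'_\beta\zeta^\beta,$$

so $\mathbf Eh^2\ge\sum_\beta4^{-|\beta|}(c'_\beta)^2$.

Apply the Cauchy–Schwarz inequality, first over $\beta$ and then over the pairs. Since $\mathbf Eh^2\le1$ unconditionally, we get

$$\big(\mathbf E[\eta_0h]\big)^2\le\sum_{r=1}^{D+1}(4m)^{r-1}\,\mathbf EK_{(r)}^2. \tag{18}$$

Here $K_{(r)}$ is the joint cumulant, over $g$, of the values of $\eta$ on $r$ independent uniform pairs. The outer expectation is over those pairs.

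### E.3 A moment bound

Fix the segments containing the endpoints of the $r$ pairs. They define a multigraph $H$ with $r$ edges, with loops allowed. For a nonempty set $P$ of its edges, put

$$\mathcal M(P)=\mathbf E_{\text{positions}}\Big(\mathbf E_g\prod_{i\in P}\eta_i\Big)^2,$$

where the positions within the segments are independent and uniform.

**Lemma 5** *If $P$ is connected and has $c$ vertices, then $\mathcal M(P)\le L^{-1}(24r/L^3)^{c-1}$.*

*Proof* Expand the square using an independent copy $g'$, and put $\gamma_a=g'_ag_a^{-1}$. The $\gamma_a$ are independent and uniform on $\mathcal A$. We obtain

$$\mathcal M(P)=(4L^2)^{-|P|}\,\mathbf E\prod_{(a,b)\in P}Z_{ab},\qquad Z_{ab}=\sum_{x,x'}\psi(x,x')\psi(\gamma_ax,\gamma_bx').$$

Call an indicator $\mathbf I_{\{\gamma_ax=z\}}$ a *pin at $a$*. The *size* of a linear combination is the sum of the absolute values of its coefficients. Each $Z_{ab}=Z_{ba}$ is a combination, of size at most $4L^2$, of products of a pin at $a$ and a pin at $b$.

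We claim the following. If $a\ne b$ and $\Pi$ is a product of $j$ pins at $b$, then $\mathbf E_{\gamma_b}[Z_{ab}\Pi]$ is a combination of single pins at $a$, of size at most $48\max\{j,1\}/L$.

The matrix of coefficients is $\psi Q\psi^T$, where $Q(x',z')=\mathbf E[\mathbf I_{\{\gamma_bx'=z'\}}\Pi]$. Note that $\|\psi\mathbf 1_I\|_1\le4$ for every interval $I$. If $j=0$, then $Q=\mathbf 1\mathbf 1^T/L$, and the claim follows.

If $j\ge1$, then $\Pr(\Pi=1)\le1/L$, and we may assume that this probability is positive. Partition $[L]$ into the pinned singletons and the maximal dyadic intervals containing no pinned point. There are at most $j$ intervals of the latter kind of each length. Hence $\sum_I1/|I|\le3j$ over the whole partition.

Given $\Pi=1$, each part $I$ has a determined image $I'$. By symmetry, each point of $I$ has an image uniform on $I'$. Thus

$$Q=\Pr(\Pi=1)\sum_I\frac{\mathbf 1_I\mathbf 1_{I'}^T}{|I|}.$$

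The size of $\psi Q\psi^T$ is at most $16\cdot3j/L$, which proves the claim.

Now choose a rooted spanning tree of $P$. Expand each of the other $|P|-c+1$ edges into pins, at a factor of at most $4L^2$ each. Then integrate out the non-root leaves one at a time, using the claim. A vertex never carries more than $2r$ pins, so each integration multiplies the size by at most $96r/L$. Every remaining term has at least one pin at the root, and so has expectation at most $1/L$. Altogether,

$$\mathcal M(P)\le(4L^2)^{-(c-1)}(96r/L)^{c-1}L^{-1}.\qquad\square$$

### E.4 Completing the proof

If $H$ is disconnected, the variables split into two independent groups and their cumulant vanishes. Suppose that $H$ is connected, with $c\le r+1$ vertices.

The cumulant is a combination, of size at most $r^r$, of products $\prod_P\mathbf E_g\prod_{i\in P}\eta_i$ over partitions of the edges. Moments factor over connected components, so we may take each part $P$ to be connected. If $P$ has $c_P$ vertices, then

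$$c-1\le\sum_P(c_P-1)\le r.$$

Positions belonging to different edges are independent. Minkowski's inequality and Lemma 5 therefore give

$$\mathbf E\big[K_{(r)}^2\mid H\big]\le r^{2r}(24r)^rL^{-3(c-1)-1}.$$

The $2r$ segment labels have at most $(2r)^{2r}$ patterns of equality. A pattern with $c$ distinct labels has probability at most $k^{c-2r}$. Since $k\ge L^3$, the resulting bound is largest at $c=r+1$. Hence

$$\mathbf EK_{(r)}^2\le(96r^5)^r(kL^3)^{-(r-1)}L^{-4}.$$

Substituting in (18), and using the hypothesis on $m$, we find

$$\big(\mathbf E[\eta_0h]\big)^2\le L^{-4}\sum_{r=1}^{D+1}96r^5\Big(\frac{384r^5m}{kL^3}\Big)^{r-1}\le L^{-4}\sum_{r\ge1}96r^5\,2^{1-r}\le CL^{-4}.$$

By (1), this proves (b).

For moderate transitivity, replace each vertex by many consecutive copies with the same value of $f^*$. The width does not change. Color each copy red or blue, independently and uniformly. Keep a preference only when its higher vertex is red and its lower vertex is blue, and set $\eta=0$ on all other pairs. Whenever $f^*(u)\ge f^*(v)\ge f^*(z)$, one of $\eta(u,v)$ and $\eta(v,z)$ now vanishes. The model is thus moderately transitive, and $\frac12\mathbf E|\eta|=\varepsilon/4$.

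Take enough copies that, for $m\le kL^3$, the $2m+2$ training and test vertices are distinct except with probability $L^{-4}$. When they are distinct, averaging over the colors gives the previous model with $\frac18\psi_g$ in place of $\frac12\psi_g$. The proofs of (a) and (b) apply to that model as well. The exceptional event adds $O(L^{-4})=O(\sqrt{k/m})$ to the regret in (a). By the Cauchy–Schwarz inequality, it adds at most $L^{-2}$ to the correlation in (b). □
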